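# A Critical Presentation Time for Stable Learning in a Dynamical ART1 Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stability theorems for ART1 assume that weights equilibrate during every presentation and are frozen during search. We drop both assumptions and study the complete differential equations of the augmented ART1 network over infinite time. We assume explicit parameter constraints, inputs large enough to activate an unused node, rest periods between inputs, and a separation of time scales that is polynomial in the network size. A critical presentation time $\tau_*$ is identified. Above $\tau_*$, every input sequence is learned stably, up to ties between templates of equal size, provided that an unused node remains and the bottom-up learning gain exceeds an explicit constant. Below $\tau_*$, for every gain and every vigilance less than one, a cyclically presented list can make an untrained network iterate any Boolean circuit. Recoding can then last forever or end only after exponentially many passes, and deciding which occurs is PSPACE-hard. With instantaneous search and vigilance less than one, the threshold is exact for every gain. Finally, once all nodes are in use, a repeated input that ART1 would reject can erase a learned category.

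## I. INTRODUCTION

THE ART1 network of Carpenter and Grossberg [1] was designed to learn stable categories from arbitrary sequences of binary patterns. Ordinary competitive learning can fail at this task [3], and the central result of [1] is that ART1 does not. That result concerns an idealization in which the weights of the chosen node reach equilibrium and rejected nodes learn nothing.

Heileman, Georgiopoulos, and Abdallah [2] turned ART1 into a closed system of differential equations, the *augmented* ART1 network (AART1-NN). They analyzed its search during one presentation, holding the weights constant, and they allowed both fast and slow learning. This leaves open whether the system has the property for which ART1 was invented. Its presentations have finite length, and each rejected node learns a little before it is reset. Both effects can accumulate.

We show that the answer depends on the presentation time. Let $\theta$ be the value above which a top-down weight keeps an input feature active, and put $\tau_*=\ln(1/\theta)$. Under the conditions stated in Section III, presentations longer than $\tau_*$ give stable learning for all time, even when the top-down weights end a presentation far from equilibrium. Presentations shorter than $\tau_*$, by however little, allow the category assignments to carry out an arbitrary space-bounded computation. They do so after the templates have stopped changing and all resets have ceased.

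It is helpful to compare this with earlier work. Bounds on the number of passes needed to learn a list [4]–[6] and the clustering analysis of [7] concern fast learning. Fuzzy ART [8] permits slow learning, but it uses a different rule under which weights can only decrease. Exact ART [9] is a differential equation version of ART2 whose code stability was examined by simulation. Further variants are surveyed in [10]. PSPACE-hardness is known for the $k$-means method [11] and online gradient descent [12], and we borrow the general plan of making an iterative method evaluate a circuit repeatedly. The comparison of subset templates in our stability proof adapts the fast learning arguments of [1], [5]. The starting point for our construction is a simulation in [2, Sec. VI], where a template keeps a feature that was absent from a short presentation.

Section II describes the network. Section III states and proves the results, with the analysis of a single presentation deferred to the appendices. Section IV checks our constraints on the example of [2], and Section V concludes.

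## II. THE AUGMENTED ART1 NEURAL NETWORK

### A. Network Equations

There are $M$ feature nodes with activities $x_i$ and $n$ category nodes with activities $y_j$. Each category node has an inhibitory node with activity $\hat y_j$, and there is one reset node with activity $r$. The bottom-up and top-down weights are $w_{ij}$ and $u_{ji}$.

We identify binary patterns with subsets of $\{1,\dots,M\}$. The input is $I$, and $X=\{i:x_i>\delta_1\}$. Category node $j$ is *active* if $y_j>\delta_2$. Write

$$f_j=\mathbf 1[y_j>\delta_2],\qquad g=\mathbf 1[I\ne\emptyset],\qquad w_j(J)=\sum_{i\in J}w_{ij},\qquad T_j=D_2w_j(X).$$

With $\beta=L-1$ and $\epsilon=1/\epsilon_z$, the equations of [2] are

$$\epsilon_1\dot x_i=-x_i+(1-A_1x_i)\Big(I_i+D_1\sum_jf_ju_{ji}\Big)-(B_1+C_1x_i)\sum_jf_j \tag{1}$$

$$\epsilon_2\dot y_j=-y_j+(1-A_2y_j)(gf_j+T_j)-(B_2+C_2y_j)\Big(\sum_{k\ne j}f_k+\mathbf 1[\hat y_j>\hat\delta_2]\Big) \tag{2}$$

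$$\epsilon_r\dot r=-A_rr+\mathbf 1\big[\,|X|<\rho|I|\,\big] \tag{3}$$

$$\epsilon_2\dot{\hat y}_j=-(1-g)\hat y_j+gf_j\mathbf 1[r>\delta_r] \tag{4}$$

$$\dot w_{ij}=\epsilon Kf_j\big[LX_i-(\beta X_i+|X|)w_{ij}\big] \tag{5}$$

$$\dot u_{ji}=\epsilon f_j(X_i-u_{ji}). \tag{6}$$

The network starts *untrained*: all activities are zero, $u_{ji}=1$, and $0<w_{ij}\le L/(L+M)$. The last bound is slightly stronger than the usual $w_{ij}<L/(L-1+M)$. The equations preserve the ranges

$$x_i\in[-B_1/C_1,\,1/A_1],\qquad y_j\in[-B_2/C_2,\,1/A_2],\qquad r\in[0,\,1/A_r],$$

as well as $0\le u_{ji}\le1$, $w_{ij}\ge0$, and $\sum_iw_{ij}\le L$. In particular, $T_j\le D_2L$.

A *solution* is a locally absolutely continuous trajectory satisfying (1)–(6) almost everywhere. Appendix B describes a presentation as finitely many smooth pieces, whose concatenation is a solution. Uniqueness can fail when category nodes tie. Our results hold for every solution.

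### B. Parameter Constraints

All parameters are positive, with $L>1$ and $\rho\le1$. Define

$$\theta=\frac{B_1-1+\delta_1(1+A_1+C_1)}{D_1(1-A_1\delta_1)},\qquad \tau_*=\ln\frac1\theta,\qquad w_{\min}=\frac{2\delta_2}{D_2(1-A_2\delta_2)},$$

$$t_1=\frac{\epsilon_1(\delta_1+B_1/C_1)}{1-\delta_1(1+A_1)},\qquad t_r=\frac{\epsilon_r}{A_r}\ln\frac1{A_r\delta_r},\qquad \gamma=\frac{\min\{1,\beta\}}{L(L+1)}.$$

Several constraints in [2] are approximate relations. We use instead the inequalities of Table I, which are assumed throughout. They do not involve $K$, $\rho$, $M$, $n$, or the inputs.

**TABLE I. Constraints on the AART1-NN**

| Label | Constraint |
|---|---|
| H1 | $0<\theta<1$, $\ \delta_1(1+A_1)<1$, $\ A_r\delta_r<1$ |
| H2 | $D_1(1-A_1\delta_1)\le B_1+C_1\delta_1$ |
| H3 | $B_2>1+D_2L$ |
| H4 | $t_1<\epsilon_r\delta_r$ |
| H5 | For some $h>0$, with $G=h+(1+A_2h)D_2L$: $\ \hat\delta_2(B_2-C_2h-G)>2(h+\delta_2)$ and $\epsilon_2h>G(t_1+t_r)$ |
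| H6 | $\epsilon_1\ln\frac1{A_1\delta_1}<\epsilon_2\ln\frac1{(1+A_2)\delta_2}$ |

### C. Operation

A presentation of *duration* $\tau$ holds a nonempty pattern at the input for time $\tau/\epsilon$. As in [2], it is followed by the zero pattern. We require this rest to last at least $\sigma/\epsilon$, where $\sigma>0$ is any fixed number.

A pattern $I$ is *admissible* if the initial weights satisfy $w_j(I)\ge w_{\min}$ for all $j$. This quantifies the assumption in [2] that an input is strong enough to activate a category node.

If $i\in I$ and $j$ is the only active category node, then (1) becomes

$$\epsilon_1\dot x_i=D_1(1-A_1\delta_1)(u_{ji}-\theta)-(1+A_1+C_1+A_1D_1u_{ji})(x_i-\delta_1). \tag{7}$$

Accordingly, the *template* of node $j$ is $V_j=\{i:u_{ji}>\theta\}$, evaluated at the onset of a presentation. Node $j$ *passes the vigilance test* if $|I\cap V_j|\ge\rho|I|$. It *codes* $I$ if it is active when $I$ is withdrawn, and it is *committed* once it has coded a pattern.

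If $j$ is active and $X=Y$ for duration $\tau$, then (5) and (6) give

$$u_{ji}\mapsto Y_i+(u_{ji}-Y_i)e^{-\tau},\qquad w_{ij}\mapsto\frac{LY_i}{\beta+|Y|}+\Big(w_{ij}-\frac{LY_i}{\beta+|Y|}\Big)e^{-K(\beta Y_i+|Y|)\tau}. \tag{8}$$

After this update, every set $J$ satisfies

$$\left|\frac{w_j(J)}L-\frac{|J\cap Y|}{\beta+|Y|}\right|\le e^{-K|Y|\tau}, \tag{9}$$

because the expression inside the absolute value is a difference of two numbers in $[0,e^{-K|Y|\tau}]$.

By the *ART1-NN* we mean the model with instantaneous search. Among the nodes that pass the vigilance test, one with the largest $w_j(I)$ codes $I$. It alone is updated, by (8) with $Y=I\cap V_j$. If no node passes, nothing changes.

A run of either network *self-stabilizes* if, from some presentation on, the templates are constant and all nodes that code any one pattern have templates of the same size. Equal sizes are allowed because subset templates of equal size tie in ART1. When the committed templates have distinct sizes, the definition says that each pattern eventually keeps one node.

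## III. ANALYSIS OF LEARNING IN THE AART1-NN

### A. Preliminaries

The constants $c$, $C$, and those implied by $O(\cdot)$ may depend on $\tau$, $\sigma$, and the fixed network parameters. They do not depend on $M$, $n$, $\epsilon$, or the inputs. The separation of time scales that we need is

$$\epsilon\le c\,n^{-2}M^{-4}, \tag{10}$$

with $c>0$ sufficiently small.

Call a presentation a *learning presentation* if the node that codes it was uncommitted or had a template not contained in $I$.

**Theorem 1:** Let $\tau>\tau_*$ and $K\tau\ge\ln(4/\gamma)$, and assume (10). Present any sequence of admissible patterns to the untrained AART1-NN, with arbitrary durations at least $\tau$. The following hold for all presentations that begin while some node is uncommitted.

1. Each pattern $I$ is coded by a node $j$, whose template becomes $I\cap V_j$. No other template changes.
2. There are at most $nM$ learning presentations. Every other presentation is coded without a reset, by a node whose template is a largest committed template contained in $I$.
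3. Committed nodes have distinct nonempty templates.

In particular, the run self-stabilizes if some node is never committed, which is automatic when $n\ge2^M$.

**Theorem 2:** Let $0<\tau<\tau_*$ and $\rho<1$, with $K$ arbitrary. Let $F:\{0,1\}^d\to\{0,1\}^d$ be given by a NAND circuit with $S$ inputs and gates in total. One can construct in polynomial time integers $n_0=O(S)$ and $M=O(S^2)$, and a list of $O(S)$ patterns of size at least $\rho M/4$, with the following property.

Present the list cyclically, with duration $\tau$, to any untrained AART1-NN that has $n>n_0$, satisfies (10), and makes the patterns admissible. Then:

1. Exactly $n_0$ nodes become committed. After the first pass their templates are constant and have distinct sizes, and no reset occurs.
2. For each $k\le d$ there are a pattern in the list and two nodes such that, in pass $t+1$, the pattern is coded by the first or the second node according as bit $k$ of $F^t(1,\dots,1)$ is $0$ or $1$. This holds for all $t\ge0$.
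3. The run self-stabilizes if and only if the orbit $F^t(1,\dots,1)$ reaches a fixed point.

**Corollary:** Fix the parameters other than $\epsilon$, with $\rho<1$ and $w_{\min}<\rho L/4$, and use initial weights $w_{ij}=L/(L+M)$. For each $0<\tau<\tau_*$, the following hold among networks that satisfy (10) and retain an uncommitted node.

1. Some cyclic list is recoded forever, however small $\epsilon$ is.
2. There are lists of $O(d)$ patterns, on $O(d^2)$ features and $O(d)$ category nodes, that self-stabilize only after $2^d-1$ passes.
3. Deciding whether a given network self-stabilizes on a given list is PSPACE-hard, even when $1/\epsilon$ is polynomially bounded.

If also $K\tau_*\ge\ln(4/\gamma)$, then Theorem 1 applies to every $\tau>\tau_*$, so $\tau_*$ is a sharp threshold.

For instantaneous search, the conditions on $K$ and on unused nodes disappear.

**Theorem 3:** Every run of the ART1-NN with all durations at least $\tau_*$ self-stabilizes. If $\rho<1$ and $0<\tau<\tau_*$, the conclusions of Theorem 2 hold for the ART1-NN with $n>n_0$.

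For the differential equations, unused nodes are needed to protect what has been learned.

**Theorem 4:** Fix $\tau>0$ and let $\epsilon$ be sufficiently small. Suppose that at some onset a pattern $Z$ satisfies $\min\{1,w_k(Z)\}\ge w_{\min}$ for some $k$. After $\lceil2n\tau_*/(\epsilon\epsilon_2\hat\delta_2)\rceil$ consecutive presentations of $Z$ to the AART1-NN, of durations at least $\tau$, some template is contained in $Z$. This holds even if $Z$ initially fails the vigilance test at every node, in which case the ART1-NN would change no weight.

The proofs use two lemmas, established in Appendices A and B.

**Lemma 1:** For sufficiently small $\epsilon$, the following hold.

(a) At most one category node is active at any time.

(b) At each onset all activities have absolute value at most $\epsilon$. Throughout the presentation of $I$ and the following rest, $X\subseteq I$. During the rest, $X$ is empty from time $\epsilon_1\ln(1/(A_1\delta_1))$ on.

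(c) While the pattern is present, an activated node $j$ stays active until $\hat y_j>\hat\delta_2$, which takes at least $\epsilon_2\hat\delta_2/2$. It is then deactivated within time $O(1)$ and remains inactive for the rest of the presentation.

(d) If no category node is active during a part of the presentation, then $X=I$ within time $t_1$. If also $w_k(I)\ge w_{\min}$ for a node $k$ not yet activated in this presentation, some node is activated within time $O(1)$.

We measure changes in the weights of a node by the $\ell^1$ norm in $w$ plus the maximum norm in $u$.

**Lemma 2:** Fix $\mu,\tau>0$. There is a constant $C$, depending also on $\mu$, such that the following holds with $\Delta=CnM\epsilon$ whenever $n\epsilon$ is sufficiently small. Let $I$ be presented for duration $\tau'\ge\tau$. Suppose that at the onset $|u_{ji}-\theta|\ge\mu$ for all $j$ and all $i\in I$, and that some node $k$ has $I\subseteq V_k$ and $w_k(I)\ge w_{\min}$. Then:

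(a) Distinct nodes are activated in turn. Those that fail the vigilance test are reset, and the first that passes it codes $I$.

(b) The first node activated, $j_1$, satisfies $w_{j_1}(I)\ge\max_jw_j(I)-\Delta$.

(c) At the next onset, the weights of the coding node $j$ are within $\Delta$ of the result of (8) with $Y=I\cap V_j$ and duration $\tau'$. The weights of each reset node have changed by at most $\Delta$. All other weights are unchanged.

The lemma says nothing about the order of search after the first activation. For this reason it needs no gap between bottom-up inputs, such as constraint CON14 of [2]. As long as the lemma applies, uncommitted nodes keep their initial weights, because they pass every vigilance test and so are never reset.

### B. Proof of Theorem 1

Put

$$\mu=\tfrac12\min\{1-\theta,\ \theta-e^{-\tau}\},\qquad q=e^{-K\tau}\le\gamma/4,\qquad \eta=\Big(nM+\frac1{1-e^{-\tau}}\Big)\Delta .$$

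By (10) we may assume that $\eta\le\mu$ and $3\eta<\gamma/(M(M+1))$.

Let $W_j$ be the intersection of the patterns coded so far by node $j$, or the full set if there are none. We use induction on presentations. The hypothesis is that at every earlier presentation $V_j=W_j$ for all $j$, Lemma 2 applied, and a reset occurred only if it was a learning presentation.

*Accumulated Errors:* A learning presentation commits a node or strictly shrinks some $W_j$. The vigilance test keeps $W_j$ nonempty. Hence there have been at most $nM$ learning presentations, and each node has been reset at most $nM$ times.

Resets have therefore contributed a total error of at most $nM\Delta$ to any node. The top-down errors made during coding sum to at most $\Delta/(1-e^{-\tau})$, since (8) contracts them. For a committed node, the set $Y$ contained $W_j$ at every coding and equaled $W_j$ at the latest one. Thus

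$$u_{ji}\ge1-\eta\quad(i\in W_j),\qquad u_{ji}\le e^{-\tau}+\eta\quad(i\notin W_j).$$

It follows that $V_j=W_j$ at the present onset, and that all top-down weights are at least $\mu$ away from $\theta$. Lemma 2 applies, with an uncommitted node as $k$. Moreover, (9) gives for each committed node

$$\left|\frac{w_j(I)}L-\frac{|I\cap V_j|}{\beta+|V_j|}\right|\le q^{|V_j|}+\eta. \tag{11}$$

*The First Node Activated:* Suppose that $I$ contains a committed template. Let $V_k$ be a largest one, of size $b$. We claim that the first node activated, $j$, satisfies

$$|I\cap V_j|>b,\qquad\text{or else}\qquad j\text{ is committed},\ V_j\subseteq I,\ |V_j|=b. \tag{12}$$

Let $a=|I\cap V_j|$. Put $m=|V_j|$ if $j$ is committed and $m=M+1$ otherwise. By (11) or the initial conditions,

$$w_j(I)/L\le a/(\beta+m)+q^m+\eta .$$

If (12) fails, then $a\le\nu:=\min\{b,m\}$, and $a,b,m$ are not all equal. In the three cases $m>b$, $m=b$, and $m<b$, the difference $b/(\beta+b)-a/(\beta+m)$ is at least

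$$\frac{\nu}{(\beta+\nu)(\beta+\nu+1)},\qquad\frac1{\beta+\nu},\qquad\frac{\beta}{(\beta+\nu)(\beta+\nu+1)},$$

respectively. Since $(\beta+\nu)(\beta+\nu+1)\le L(L+1)\nu(\nu+1)/2$, each of these is at least $2\gamma/(\nu(\nu+1))$. On the other hand, $q\le\gamma/4\le1/3$ gives

$$q^b+q^m\le2q^\nu\le\frac\gamma2\,3^{1-\nu}\le\frac{\gamma}{\nu(\nu+1)}.$$

Consequently

$$\frac{w_k(I)-w_j(I)}L\ge\frac{\gamma}{M(M+1)}-2\eta>\Delta .$$

This contradicts Lemma 2(b) and proves (12). In particular, if $b\ge\rho|I|$, the first node activated passes the vigilance test and codes $I$.

*Completion of the Induction:* Suppose the presentation is not a learning presentation. Its coding node is then committed and has a template contained in $I$, of size at least $\rho|I|$. So $b\ge\rho|I|$, no reset occurs, and (12) shows that the coding template has size $b$. This completes the induction and proves assertions 1 and 2.

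For assertion 3, consider a first presentation at which the coding node $j$ acquires the template of another committed node $l$. Then $V_l=I\cap V_j$, so $b\ge|V_l|\ge\rho|I|$ and $j$ was activated first. Since $|I\cap V_j|\le b$, (12) forces $j$ to be committed with $V_j\subseteq I$. Hence $V_j=V_l$ already, a contradiction. At most $2^M-1$ nodes can therefore be committed. ∎

### C. Proof of Theorem 2

Below $\tau_*$, a feature can be omitted occasionally without leaving a template. The bottom-up weights record how many features were omitted at the node's latest coding, and this affects its next competition. We use this record as a rewritable register.

*Register Programs:* Consider registers $1,\dots,n_0$ with *levels* $\ell_j\in\{0,1,2,3,\infty\}$, all initially $\infty$. There are two instructions, each with $\ell\in\{0,1,2,3\}$:

- $\mathrm{SET}(j,\ell)$ selects register $j$ and gives it level $\ell$.
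- $\mathrm{MIN}(j,k,\ell)$ selects whichever of $j,k$ has the smaller level and gives it level $\ell$.

A data register represents the bit $0$ at levels $0,1$ and the bit $1$ at levels $3,\infty$. Let $a,a'$ be data registers, possibly equal, and let $o$ be a different data register. With two fresh auxiliary registers $b,b'$, execute

$$\begin{aligned}&\mathrm{SET}(o,1);\\&\mathrm{SET}(b,2);\ \ \mathrm{MIN}(a,b,0);\ \ \mathrm{MIN}(b,o,3);\\&\mathrm{SET}(b',2);\ \ \mathrm{MIN}(a',b',0);\ \ \mathrm{MIN}(b',o,3).\end{aligned} \tag{13}$$

If $a$ holds $0$, then $\mathrm{MIN}(a,b,0)$ selects $a$, which still holds $0$, and $b$ stays at level $2$. If $a$ holds $1$, it selects $b$, which drops to level $0$. The next instruction raises $o$ from level $1$ to level $3$ exactly when $b$ is at level $2$. The last line does the same for $a'$, and leaves $o$ unchanged if it is already at level $3$.

Thus (13) writes $\mathrm{NAND}(a,a')$ into $o$ and preserves both input bits. The two levels in each comparison are different.

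Our program has $d$ state registers and consists of four groups of gates (13). First, negate each state bit into a fresh register. We call the first MIN instruction of each of these gates a *probe*. Second, evaluate the circuit on the state, using fresh registers. Third, negate its outputs into fresh registers. Fourth, negate these into the state registers.

The program has $n_0=O(S)$ registers and $O(n_0)$ instructions. Each register is SET in every pass, and no two MIN instructions name the same pair. Pass $t+1$ begins in state $F^t(1,\dots,1)$. That state determines all selections in the pass, and the probes reveal its bits.

*The Patterns:* Choose a prime $s\ge3$ with $1/\rho<s\le3/\rho$, using Bertrand's postulate. Since $\rho<1$, there is a rational $\omega$ with

$$\max\{1/s,\ 2-1/\rho\}<\omega<\rho. \tag{14}$$

Define $\lambda\in(0,1)$ by $\omega=\lambda+(1-\lambda)/s$. Let $\kappa\ge2$ be least with $s^{\kappa-1}\ge n_0$. Choose an integer $m=O(n_0^2)$, exceeding a sufficiently large constant times $n_0^2$, such that $p=(1-\lambda)m$ is an integer multiple of $s^{\kappa-1}$.

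The features form the following disjoint sets:

- a core $\Omega$ of size $\lambda m$;
- a set $P$ of size $sp$, divided into equal cells indexed by $\mathbb F_s^\kappa$;
- sets $Q_1,\dots,Q_{n_0}$ with $|Q_j|=j$.

Choose $n_0$ distinct linear hyperplanes of $\mathbb F_s^\kappa$, and let $P_j$ be the union of the cells in the $j$th. Then $|P_j|=p$ and $|P_j\cap P_k|=p/s$ for $j\ne k$. Set $U_j=\Omega\cup P_j\cup Q_j$, so that for $j\ne k$,

$$|U_j|=m+j,\qquad|U_j\cap U_k|=\omega m,\qquad|U_j\cup U_k|=(2-\omega)m+j+k. \tag{15}$$

To each instruction with last argument $\ell$, assign a set $E\subseteq\Omega$ of size $\ell n_0$. Different positions in the program receive disjoint sets, which is possible by the choice of $m$.

Since $e^{-\tau}>\theta$, there are constants $\mu>0$ and $R\in\mathbb N$ with

$$e^{-R\tau}\le\theta-2\mu,\qquad(1-e^{-R\tau})e^{-\tau}\ge\theta+2\mu. \tag{16}$$

This is the only use of $\tau<\tau_*$. Translate the program into a list as follows:

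- $\mathrm{SET}(j,\ell)$ becomes $R$ copies of $U_j$, followed by $U_j\setminus E$.
- $\mathrm{MIN}(j,k,\ell)$ becomes the single pattern $(U_j\cup U_k)\setminus E$.

Each pattern has at least $m-3n_0$ elements, while $M\le sm+n_0^2$. Its size is therefore at least $\rho M/4$.

*The Induction Hypothesis:* Put $\eta=(n_0+1/(1-e^{-\tau}))\Delta$ and $\zeta=\beta/(\beta+M)^2$. By (10) and the choice of $m$, we may assume

$$\eta\le\mu,\qquad\eta\le\zeta/8,\qquad e^{-Km\tau/2}\le\zeta/8. \tag{17}$$

We prove by induction on presentations that Lemma 2 applies and that the following hold.

(i) The first presentation of $U_j$ commits a new node, which we name $j$.

(ii) Every other presentation is coded without a reset by the node $j$ that its instruction selects.

In both cases the learned set is $Y=I\cap U_j$. Note that a register first receives a finite level through a SET instruction, because MIN always selects a finite level.

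*Top-Down Weights:* By the hypothesis, each node has been reset at most $n_0$ times. Its top-down weights are thus within $\eta$ of the values $\bar u_{ji}$ obtained by applying (8) without errors.

A feature $i\in U_j$ can be missing from the learned set of node $j$ at only one position in the list. Before the first such omission, $\bar u_{ji}=1$. Between two omissions, the node codes $U_j$ at least $R$ times. Hence $\bar u_{ji}\ge(1-e^{-R\tau})e^{-\tau}$ at every onset.

A feature $i\notin U_j$ is never in the learned set, so $\bar u_{ji}\le e^{-R\tau}$ once node $j$ has coded $R$ presentations. A committed node has coded fewer only during its first run of copies of $U_j$, and then $i\notin I$.

By (16) and (17), the margin hypothesis of Lemma 2 holds, and

$$I\cap V_l=I\cap U_l\quad\text{for every committed node }l. \tag{18}$$

An uncommitted node exists because $n>n_0$, so Lemma 2 applies. At the first presentation of $U_j$, every committed node fails the vigilance test by (14), (15), and (18). This proves (i).

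*Bottom-Up Weights:* For a committed node $l$, let $Y_l$ be its latest learned set. It consists of $U_l$ with at most $3n_0$ core features removed. By (9) and (17), $w_l(I)/L$ is within $\zeta/4$ of

$$\psi_l=\frac{|I\cap Y_l|}{\beta+|Y_l|}=1-\frac{\beta+|Y_l\setminus I|}{\beta+|Y_l|}.$$

For an uncommitted node, put $\psi_l=w_l(I)/L$. By Lemma 2(b), a node whose score $\psi$ exceeds all others by $\zeta$ is activated first. There are three kinds of nodes.

- A committed node named in the instruction has $|Y_l\setminus I|\le3n_0$. Its score is $1-O(n_0/m)$.
- For any other committed node, $I$ misses at least $p(1-2/s)\ge p/3$ elements of $P_l$. Its score is at most $1-p/(3(\beta+M))$.
- An uncommitted node has score at most $|I|/(\beta+M)\le1-p/(\beta+M)$, since $I$ misses at least $(s-2)p$ elements of $P$.

The ratio $p/(\beta+M)$ is bounded below by a positive constant. For our choice of $m$, the named committed nodes therefore lead all others by more than $\zeta$. If only one named node is committed, it is the selected node and is activated first.

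It remains to consider $\mathrm{MIN}(j,k,\ell)$ with both nodes committed. For $l\in\{j,k\}$ we have $Y_l=U_l\setminus E'$, where $E'$ belongs to the latest instruction that selected $l$, and $|E'|=\ell_ln_0$. That instruction occupies a different position from the present one, since $l$ is SET in every pass. Hence $E'\cap E=\emptyset$, so $Y_l\setminus I=E$ and

$$\psi_l=1-\frac{\beta+|E|}{\beta+m+l-\ell_ln_0}. \tag{19}$$

Suppose $\ell_j<\ell_k$. Because $|j-k|<n_0$, the denominator for $j$ exceeds that for $k$ by at least one. Thus $\psi_j-\psi_k\ge\zeta$, and the node of smaller level is activated first.

*The Vigilance Test:* In a SET instruction, $I\subseteq U_j$. In a MIN instruction, the selected node $j$ satisfies

$$\frac{|I\cap U_j|}{|I|}\ge\frac{m-3n_0}{(2-\omega)m+2n_0}>\rho,$$

by (14) and the choice of $m$. In both cases the selected node codes $I$ without a reset. This proves (ii) and completes the induction.

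After the first pass the committed templates are $U_1,\dots,U_{n_0}$, which have distinct sizes. This gives assertion 1, and the probes give assertion 2.

If the orbit reaches a fixed point, each instruction eventually makes the same selection in every pass. A pattern determines the registers that it names, and no two MIN instructions name the same pair. So every pattern eventually keeps one node. If the orbit never reaches a fixed point, some probe is coded infinitely often by each of two nodes with templates of different sizes. This proves assertion 3. ∎

*Proof of the Corollary:* The patterns have initial weight at least $\rho LM/(4(L+M))$, which exceeds $w_{\min}$ when $m$ is large. They are therefore admissible.

For assertion 1, let $F$ negate one bit. For assertion 2, take $F(z)=\max\{z-1,0\}$ on $d$-bit integers, which needs $O(d)$ gates.

For assertion 3, take a polynomial-space machine that always halts, with a nonhalting initial state, together with an input. Encode its configurations so that the initial one is $(1,\dots,1)$. Let $F$ perform one step, fix accepting configurations, and send rejecting configurations to the initial one. A circuit for $F$ can be built in polynomial time, and the orbit reaches a fixed point exactly when the machine accepts. Apply Theorem 2 with $n=n_0+1$ and $1/\epsilon$ a sufficiently large constant multiple of $n^2M^4$. ∎

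### D. Proof of Theorem 3

Suppose all durations are at least $\tau_*$. In (8), a weight with $i\notin Y$ falls to at most $e^{-\tau_*}=\theta$, while a weight with $i\in Y$ stays above $\theta$. Each coding therefore replaces $V_j$ by $I\cap V_j$, and the templates are eventually constant.

From then on, every coding by $j$ has $Y=V_j\subseteq I$. If $j$ codes $I$ infinitely often, (8) shows that

$$w_j(I)\to\frac{L|V_j|}{\beta+|V_j|}.$$

If $j$ and $k$ both code $I$ infinitely often, both pass the vigilance test at all late presentations. Their limits must then agree, so $|V_j|=|V_k|$. There are finitely many patterns and nodes, so the run self-stabilizes.

For $\tau<\tau_*$, the proof of Theorem 2 applies with $\Delta=0$. ∎

### E. Proof of Theorem 4

By Lemma 1(b), $X\subseteq Z$ throughout. Summing (5) over $Z$ and using $w_k(X)\le|X|\,w_k(Z)$ gives

$$\frac{d}{dt}w_k(Z)\ge\epsilon KLf_k|X|\,\big(1-w_k(Z)\big).$$

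Hence $w_k(Z)$ never falls below $w_{\min}$. By Lemma 1(c) and (d), in every presentation some node is active for time at least $\epsilon_2\hat\delta_2/2$.

After the stated number of presentations, some node $j$ has been active for total time at least $\tau_*/\epsilon$. For $i\notin Z$, (6) reads $\dot u_{ji}=-\epsilon f_ju_{ji}$. Thus $u_{ji}\le e^{-\tau_*}=\theta$, and $V_j\subseteq Z$. ∎

## IV. PARAMETER CHOICES

The example in [2, Table IV] uses

$$A_1=D_1=D_2=1,\quad B_1=0.5,\quad C_1=100,\quad A_2=0.3,\quad B_2=C_2=10^4,\quad A_r=2,$$

$$\epsilon_1=\epsilon_r=10^{-3},\quad\epsilon_2=\delta_1=\delta_2=10^{-2},\quad\delta_r=0.02,\quad\hat\delta_2=10^{-4},\quad L=1.01.$$

These give $\theta=52/99$, $\tau_*\approx0.644$, and $w_{\min}\approx0.02006$.

Constraints H1–H3 are immediate. H4 holds because $t_1\approx1.53\times10^{-5}<2\times10^{-5}$. For H5 take $h=0.3$, so that $G=1.4009$. With $t_r\approx1.61\times10^{-3}$, the two inequalities read approximately $0.70>0.62$ and $0.0030>0.0023$. H6 reads approximately $0.0046<0.043$.

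Here $\ln(4/\gamma)\approx6.70$. Thus, for $0.08\le\rho<1$ and $K\ge11$, the network has a sharp threshold at presentation time $\tau_*\epsilon_z\approx0.644\,\epsilon_z$, once $\epsilon_z$ is large enough for (10). With the value $K=1$ used in [2], Theorem 2 still covers every $\tau<\tau_*$, while Theorem 1 covers $\tau\ge6.7$. We have not evaluated the constant in (10), and we make no claim for the particular value $\epsilon_z=1$ simulated in [2].

To illustrate Theorem 4, take $\rho=1$, $n=4$, $M=6$, and initial weights $L/(L+6)$. Present $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, and $\{1,5\}$ under the conditions of Theorem 1. Each becomes the template of one node.

The pattern $Z=\{1,6\}$ now fails every vigilance test, and (11) gives $w_j(Z)>0.4$. Repeating $Z$ removes one of the features $2,\dots,5$ from the only template containing it, and no template can gain that feature. The corresponding learned pattern then fails the vigilance test at every node. Longer presentations do not prevent this loss, and neither does a smaller $\epsilon$.

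## V. CONCLUSIONS

Under Table I and (10), with admissible inputs, an unused node, and sufficient bottom-up gain, the AART1-NN learns stably whenever one presentation is long enough to remove an absent feature from a template. If presentations are too short for this and $\rho<1$, its bottom-up weights can serve as a rewritable memory, and its category assignments can iterate any Boolean circuit. Constant templates and the absence of resets therefore do not certify a stable code.

Three cases are not settled here: the differential equations at $\tau=\tau_*$, the same equations in the interval $\tau_*<\tau<K^{-1}\ln(4/\gamma)$ that arises for small $K$, and short presentations with $\rho=1$.

## APPENDIX A

This appendix proves Lemma 1.

If a category node receives inhibition and $y_j\ge0$, then H3 gives

$$\epsilon_2\dot y_j\le1+D_2L-B_2<0. \tag{A.1}$$

For $j\ne k$, the function $\min\{y_j,y_k\}$ is therefore decreasing whenever it exceeds $\delta_2$. It starts at zero, so it never exceeds $\delta_2$. This proves (a).

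If $I_i=0$ and $x_i\ge\delta_1$, then (a) and H2 give

$$\epsilon_1\dot x_i\le-x_i. \tag{A.2}$$

We prove (b)–(d) by induction on presentations, assuming that all activities are at most $\epsilon$ in absolute value at the present onset. The assertions about $X$ in (b) follow from (A.2) and $x_i\le1/A_1$.

During the presentation, an active node with $\hat y_j\le\hat\delta_2$ is uninhibited, so

$$\epsilon_2\dot y_j\ge1-(1+A_2)y_j. \tag{A.3}$$

By H1 and H6, the right side is positive near $\delta_2$, so the node stays active. By (4), $\hat y_j$ starts at most $\epsilon\le\hat\delta_2/2$, never decreases, and grows only while $j$ is active, at rate at most $1/\epsilon_2$. Once it exceeds $\hat\delta_2$, (A.1) applies until the presentation ends. This proves (c) and also shows that $\hat y_j=O(1)$.

If no category node is active, then for $i\in I$,

$$\epsilon_1\dot x_i=1-(1+A_1)x_i. \tag{A.4}$$

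Since $x_i\ge-B_1/C_1$, it crosses $\delta_1$ within time $t_1$. Thereafter $X=I$, and the node $k$ in (d) satisfies

$$\epsilon_2\dot y_k\ge-\delta_2+(1-A_2\delta_2)D_2w_{\min}=\delta_2$$

until some node is activated. This proves (d).

During the rest, $X$ becomes empty within time $O(1)$. All excitation of the category nodes then vanishes. Within a further time $O(1)$, every $y_j$ and $\hat y_j$ is below its threshold, after which all activities decay at fixed exponential rates. At the next onset they are $O(e^{-c\sigma/\epsilon})$, which is at most $\epsilon$ for small $\epsilon$. This completes the induction. ∎

## APPENDIX B

This appendix proves Lemma 2. We follow the succession of time intervals introduced in [2], but allow the weights to change throughout.

*The Interval Before the First Activation:* The activities $x_i$ with $i\in I$ start within $\epsilon$ of zero and obey (A.4). They therefore cross $\delta_1$ during an interval of length $O(\epsilon)$, which ends at most $t_1$ after the onset. Before that interval all $T_j$ vanish. At its end, $|y_j|=O(\epsilon)$ for all $j$, and H4 gives $r\le\epsilon+t_1/\epsilon_r<\delta_r$.

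From then until the first activation, $X=I$, the $T_j$ are constant, and $r$ decreases. By Lemma 1(d), a node $j_1$ is activated within time $O(1)$. The competition lasts at least a positive constant time, since $y_{j_1}$ must rise from $O(\epsilon)$ to $\delta_2$ at bounded speed.

Suppose $T_l>T_{j_1}$, and put $z=y_l-y_{j_1}$. Then

$$\epsilon_2\dot z=-(1+A_2T_l)z+(1-A_2y_{j_1})(T_l-T_{j_1}),$$

where $1-A_2y_{j_1}\ge1-A_2\delta_2>0$. At the activation, variation of constants gives

$$0\ge z\ge c\,(T_l-T_{j_1})-O(\epsilon).$$

This proves (b).

*The Interval After an Activation:* Suppose node $j$ is activated at a time when $X=I$ and $r<\delta_r$. Its weights still have their onset values.

If $i\in I\cap V_j$, then $u_{ji}\ge\theta+\mu$, and this weight does not decrease while $i\in X$. By (7), $x_i$ cannot return to $\delta_1$.

If $i\in I\setminus V_j$, then $u_{ji}\le\theta-\mu/2$ for time at least $\mu/(2\epsilon)$. By (7), $x_i$ falls below $\delta_1$ within time $O(1)$ if $j$ stays active. After that $u_{ji}$ does not increase, and $x_i$ stays below threshold.

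Thus, while $j$ is active, $I\cap V_j\subseteq X\subseteq I$, and $X=I\cap V_j$ after time $O(1)$.

If $j$ passes the vigilance test, the forcing in (3) remains zero. Then $r$ stays below $\delta_r$, $\hat y_j$ does not grow, and $j$ remains active until the pattern is withdrawn.

If $j$ fails the test, the forcing in (3) equals one after time $O(1)$, for as long as $j$ is active. Since $A_r\delta_r<1$, first $r$ and then $\hat y_j$ cross their thresholds within time $O(1)$. By Lemma 1(c), node $j$ is reset after being active for time $O(1)$.

*The Interval After a Reset:* The reset node was active for at least $\epsilon_2\hat\delta_2/2$. During that time, every other category node with $y_l\in[-h,\delta_2]$ satisfied

$$\epsilon_2\dot y_l\le-(B_2-C_2h-G).$$

By the first inequality of H5, all of them have $y_l\le-h$ at the deactivation.

On $[-h,0]$ we have $\epsilon_2\dot y_l\le G$, so no activation occurs for time $\epsilon_2h/G>t_1+t_r$. Within time $t_1$ the equality $X=I$ is restored. Within a further time $t_r$, the activity $r$ decays from at most $1/A_r$ to at most $\delta_r$. The next activation therefore again begins with $X=I$ and $r<\delta_r$.

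The node $k$ in the hypothesis passes the vigilance test, so it has not been activated as long as the search continues. By Lemma 1(d), each gap between activations has length $O(1)$. No node is activated twice, so the search ends within time $O(n)$. This is less than $\tau/(2\epsilon)$ when $n\epsilon$ is small, which proves (a).

*The Interval After Withdrawal:* Let $j$ be the coding node. By (A.3), at withdrawal $y_j\ge1/(1+A_2)-o(1)$ as $\epsilon\to0$. While $j$ remains active it is uninhibited, so $\epsilon_2\dot y_j\ge-y_j$. By H6 and Lemma 1(b), it is still active when $X$ becomes empty. All excitation then vanishes, so $j$ is deactivated within time $O(1)$ and no other node is activated during the rest.

*The Weights:* In the chosen norm, the weights of an active node move at speed $O(M\epsilon)$, and those of an inactive node are constant. A reset node is active for time $O(1)$. The coding node is active with $X=I\cap V_j$ on an interval of length $\tau'/\epsilon-O(n)$, and is otherwise active for time $O(1)$. Since (8) does not increase distances, the errors are $O(nM\epsilon)$ in both cases. This proves (c). ∎
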